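# Unambiguous Delay-Doppler Recovery from Pulses with Finitely Many Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random pulse phase coding resolves range ambiguity. With $P$ pulses, $Q$ ambiguity orders and continuously distributed phases, the slow-time measurement matrix has spark $P-Q+2$, so about $P/2$ targets can be identified when $Q\ll P$. We ask what remains of this guarantee when the transmitter has only $M$ phases. The answer depends on the arithmetic of $P$. If $P$ is a power of two, a random code has spark of order $P\log M/\log(PM)$, and no value of $P$ gives a smaller order. For such $P$ and binary codes we also find the leading constant when $Q=P^{o(1)}$, away from its jumps, and show that the best code has spark of order $P/\log Q$. If $P$ is prime and $Q$ is fixed, almost nothing is lost: the spark is $P-O(\sqrt{P\log P})$ with two phases and $P-O(\log P)$ with any larger fixed number. The method also determines, up to a constant factor, the largest spark of a Gabor frame with an $M$-ary window when the dimension is a power of two.

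## I. Introduction

A pulse Doppler radar confuses targets whose delays differ by a whole number of pulse repetition intervals. Liu, Cohen, Huang, Liu and Eldar [1] remove this ambiguity by giving each pulse a random phase. They prove that the resulting matrix almost surely has the largest possible spark, for every number of pulses. Their proof shows that the bad codes form a set of measure zero. It therefore says nothing about codes produced by a digital phase shifter, or by PSK data in a joint radar-communication system, since these form a finite set.

Two lines of work on the closely related finite Gabor frames are relevant. The first constructs windows of full spark [2]–[4]. Their entries are generic numbers, or algebraic numbers whose degree grows with the dimension. The second uses restricted isometries. Theorem 1.3 of Krahmer, Mendelson and Rauhut [5] implies that a random binary window has spark at least $cP/\log^4P$, the best published bound for that frame known to us. Sharper isometry bounds hold for independently sampled rows [6], but in our problem different rows share code symbols.

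In this paper we study the spark for phases in a finite alphabet. There are three main contributions. First, we prove the lower bound $cP\log M/\log(PM)$ for every $P$, both for the radar matrix and for the Gabor frame. For binary windows this removes three logarithms from the bound given by [5]. Second, we show that this order is exact when $P$ is a power of two, and for binary codes we determine the leading constant and the gain from code design. Finally, we show that for prime $P$ and small $Q$, one bit per pulse asymptotically matches the continuous phases of [1].

Several tools are borrowed. The upper bounds use Dirac combs, as do the lower bounds for random Fourier sampling in [7] and [8, Lemma 15]. Reducing roots of unity modulo a prime is classical in proofs of Chebotarev's theorem [9]. Counting low-rank matrices through short descriptions is in the spirit of [10], and the prime case analyzes the interpolation algorithm of [11], [12] on random input. The main new step is a count of low-rank matrices whose diagonals obey linear recurrences.

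Section II formulates the problem and reduces it to a finite field. Section III gives the recovery conditions, and Section IV concludes. The theorems are proved in the appendices.

*Notation:* We write $W=e^{-2\pi\sqrt{-1}/P}$, and $\log$ has base two. The letters $c,C$ denote positive absolute constants. The spark of a matrix is the least number of linearly dependent columns. The shift of a sequence is $(Sf)(b)=f(b+1)$.

## II. Problem Formulation

### A. Signal model

We use the noiseless, on-grid model of [1],
$$Y=AXB^{\mathrm T}.\tag{1}$$
The matrix $X\in\mathbb C^{N\times PQ}$ has one nonzero entry per target. Its row gives the folded delay, and its column $Pq+p$ gives the ambiguity order $q$ and the Doppler bin $p$. The matrix $A$ consists of $K$ rows of the $N$-point Fourier matrix. The slow-time matrix is
$$B_{b,Pq+p}=W^{bp}z[b-q],\qquad 0\le b,p<P,\quad 0\le q<Q,\tag{2}$$
where $z[0],\dots,z[P-1]$ is the phase code and $z[i]=0$ for $i<0$.

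Throughout, $2\le Q\le P/2$ and $n=P-Q+1$. A code is *$M$-ary*, for $M\ge2$, if its entries are $M$-th roots of unity. A *random* $M$-ary code has independent uniform entries. Let $\beta=\operatorname{spark}(B)$. The columns with $q=Q-1$ occupy only $n$ rows, so $\beta\le n+1$.

If the code is repeated periodically, $b-q$ in (2) is read modulo $P$. Allowing all $0\le q<P$ then gives the $P\times P^2$ Gabor frame $G$. We denote its spark by $\beta_G$.

### B. Reduction to a finite field

Let $f$ be a periodic sequence on $\mathbb Z$ with values in a field. Its *order* $\operatorname{ord}f$ is the least degree of a monic polynomial $g$ with $g(S)f=0$. The order is invariant under shifts and reversal, and it has two further properties.

- **(O1)** $\operatorname{ord}(f\pm f')\le\operatorname{ord}f+\operatorname{ord}f'$.
- **(O2)** A nonzero sequence of order at most $k$ has a nonzero value among any $k$ consecutive positions.

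A *tuple* is a list $(f_0,\dots,f_{Q-1})$ of periodic sequences. Its *total order* is $\sum_q\operatorname{ord}f_q$.

Let $\zeta$ be a primitive root of unity of order $\operatorname{lcm}(P,M)$. Let $\mathcal O$ be the localization of $\mathbb Z[\zeta]$ at a nonzero prime ideal, to be chosen later. It is a discrete valuation ring with a finite residue field $\mathbb F$. The $M$-th roots of unity remain distinct in $\mathbb F$ if its characteristic does not divide $M$.

**Lemma 1.** *Suppose an $M$-ary code has $\beta\le s$. Then there are $P$-periodic sequences $F_q:\mathbb Z\to\mathcal O$, whose reductions $f_q:\mathbb Z\to\mathbb F$ are not all zero, such that*
$$\sum_q z[b-q]F_q(b)=0,\qquad Q-1\le b\le P-1.\tag{3}$$
*Each $F_q$ is annihilated by a product of factors $S-W^p$, with at most $s$ factors in total over all $q$. If $\beta_G\le s$, the same holds with $b$ and $q$ ranging over $\mathbb Z/P$.*

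*Proof.* Take a nonzero kernel vector $x$ over $\mathbb Q(\zeta)$ with at most $s$ nonzero entries, and put $F_q(b)=\sum_p x_{Pq+p}W^{bp}$. These sequences are not all zero, because the Fourier matrix is invertible. Divide all of them by one value $F_q(b)$ of least valuation. ∎

We also use an observation of Odlyzko [13]. Suppose the coordinates of $\xi$ are independent and each is uniform on $M$ elements of a field. Then, for a fixed matrix $H$,
$$\Pr(H\xi=0)\le M^{-\operatorname{rank}H}.\tag{4}$$
This follows by conditioning on the coordinates outside a maximal independent set of columns.

## III. Delay-Doppler Recovery Conditions

We first bound the spark and then translate the bounds into numbers of targets.

### A. Spark of the slow-time matrix

**Theorem 1.** *For every $P,Q,M$, a random $M$-ary code satisfies*
$$\beta>c\,\frac{P\log M}{\log(PM)}$$
*with probability at least $1-P^{-10}$. The same statement holds for $\beta_G$.*

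*Proof.* See Appendix A. ∎

This order is attained at the usual FFT lengths.

**Theorem 2.** *Let $P$ be a power of two.*

*(a) A random $M$-ary code satisfies $\beta\le 12P\log M/\log(PM)$ with probability at least $1-e^{-\sqrt P/\log P}$. The same upper bound holds for $\beta_G$ for every $M$-ary code.*

*(b) Fix $\varepsilon>0$, and let $P\to\infty$ with $\log Q=o(\log P)$. Suppose $R$ is a power of two with $(1+\varepsilon)R\le\log P\le(2-\varepsilon)R$. With probability tending to one, a random binary code satisfies*
$$\Big(1-\frac1{\log P}\Big)\frac{2P}{R}<\beta\le\frac{2P}{R}.$$

*(c) The maximum of $\beta$ over all binary codes lies between $cP/\log Q$ and $8P/\log Q$.*

*Proof.* See Appendix B. ∎

By (b), the normalized spark $\beta\log P/P$ has no limit and sweeps repeatedly from 2 to 4. By (a) and (c), a random binary code falls short of the best one by a factor of order $\log P/\log Q$.

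For a prime number of pulses the logarithmic loss disappears.

**Theorem 3.** *Let $P$ be a prime not dividing $M$, and draw a random $M$-ary code.*

*(a) With probability at least $1-P^{-10}$,*
$$\beta\ge P-Q+2-\begin{cases}5Q^3\sqrt{P\ln P},&M=2,\\ 14Q^4\log P,&M\ge3.\end{cases}$$

*(b) With probability at least $1-e^{-n/7}$, we have $\beta>n/20$.*

*Proof.* See Appendix C. ∎

The square root in the binary case cannot be removed. Let $\Sigma=\sum_{b=1}^{P-1}z[b]z[b-1]$, and let $\eta$ be a most frequent value of its terms. Exactly $r=(P-1-|\Sigma|)/2$ terms differ from $\eta$. Some nonzero combination $F$ of $r+2$ exponentials $W^{bp}$ vanishes at these positions and at $b=0$. Then $z[b]F(b)-\eta z[b-1]F(b)=0$ in every row, so
$$\beta\le P+3-|\Sigma|.$$
Since $\Sigma$ is a sum of $P-1$ independent signs, a loss of order $\sqrt P$ does occur for fixed $Q$.

### B. Recovery conditions in the sub-Nyquist and Nyquist regimes

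Suppose $K<N$ and $A$ has full spark. Then $\operatorname{spark}(B\otimes A)=\min\{K+1,\beta\}$ [14]. Hence, as in [1], every scene with at most $L$ targets is the unique sparsest solution of (1) if and only if
$$L<\tfrac12\min\{K+1,\beta\}.$$

If $K=N$, the problem separates over folded range bins. Every scene with at most $L$ targets in each bin is then recovered if and only if $L<\beta/2$. The table lists the largest such $L$. The second and third rows assume that $Q$ and $M$ are fixed, and the rows for random codes hold with high probability.

| Code | Number of pulses | Targets per folded range bin |
|---|---|---|
| Random, continuous [1] | any | $\lfloor (P-Q+1)/2\rfloor$ |
| Random, $M\ge3$ | prime | $P/2-O(\log P)$ |
| Random, binary | prime | $P/2-O(\sqrt{P\log P})$ |
| Random, $M$-ary | power of two | $\Theta(P\log M/\log(PM))$ |
| Best binary | power of two | $\Theta(P/\log Q)$ |

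To keep a constant fraction of the capacity found in [1], a random code needs on the order of $\log P$ bits per pulse when $P$ is a power of two. It needs one bit when $P$ is prime.

## IV. Conclusion

The guarantee for continuous random phases is the same for all pulse counts, but the guarantee for quantized phases is not. Powers of two are worst up to a constant factor, while primes lose only lower-order terms when $Q$ is small.

These results concern uniqueness for all noiseless scenes on the grid. They provide neither stability in noise nor an efficient decoder, and the constants are not optimized for short pulse trains. Theorem 2(b) excludes the transitions where $\log P$ is close to a power of two. We have not determined the order of the spark for every composite $P$, or whether the logarithmic loss in Theorem 3(a) is necessary.

## Appendix A: Proof of Theorem 1

We read (3) as a linear system in the code, whose matrix has the sequences $f_q$ as diagonals. By (4), it suffices to count such matrices by rank. Lemma 2 shows that in a low-rank matrix each diagonal can be predicted from the preceding ones with few errors. Lemma 3 shows that a recurrence corrects these errors at little cost. Lemma 4 combines the two.

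Consider a matrix with ordered rows and columns. Call a row *new* if it is not in the span of the earlier rows, and likewise for columns. A matrix of rank $\rho$ has $\rho$ new rows and $\rho$ new columns. For an entry $x$, write the leading submatrix that ends at $x$ as
$$\begin{pmatrix}H'&v\\ w&x\end{pmatrix}.$$
The *prediction* of $x$ is $w\mu$, where $\mu$ is a solution of $H'\mu=v$ chosen by a fixed rule. It is zero if there is no solution. The prediction depends only on $H',v,w$.

**Lemma 2.** *If neither the row nor the column of an entry is new, its prediction is correct.*

*Proof.* The column is not new, so $\mu$ exists. The row is not new, so $(w,x)=\lambda(H',v)$ for some $\lambda$. Thus $x=\lambda H'\mu=w\mu$. ∎

**Lemma 3.** *Let $U\ge|\mathbb F|$ be an integer, and let $q$ range over $0,\dots,Q'-1$, where $Q'\le U$. For each $q$, fix a nonempty interval $J_q\subseteq\{0,\dots,U-1\}$, a number $e_q>0$, and a rule that computes a word $\hat f_q\in\mathbb F^{J_q}$ from $f_0,\dots,f_{q-1}$. Consider lists $(f_q)$ of periodic sequences, with orders $k_q\le|J_q|/2$, such that $f_q$ differs from $\hat f_q$ in at most $e_q$ positions of $J_q$ and*
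$$\sum_q \frac{k_qe_q}{|J_q|}\le x.$$
*There are at most $U^{36x}$ such lists.*

*Proof.* For $1\le k\le|J_q|/2$, the interval $J_q$ contains at least $|J_q|/(4k)$ disjoint windows of length $2k$.

Call $q$ *heavy* if $k_qe_q/|J_q|\ge1/8$. There are at most $8x$ heavy indices. For each one, choose a window of length $2k_q$ with at most $4k_qe_q/|J_q|$ errors. Record $q$, $k_q$ and the start of the window. For each error at a position $j$ of that window, also record $(q,j,f_q(j)-\hat f_q(j))$.

We have recorded at most $8x$ triples of the first kind and $4x$ of the second. Each kind has fewer than $U^3$ possible values, so there are at most $U^{36x}$ records.

The record determines $f_0,f_1,\dots$ in turn. If $q$ is heavy, we know $k_q$ and $2k_q$ consecutive values of $f_q$. These determine $f_q$ by (O1) and (O2). If $q$ is not heavy, suppose there are two distinct candidates, and let $k$ be the larger of their orders. By (O1) and (O2), they differ in at least $|J_q|/(4k)>2e_q$ positions of $J_q$. They cannot both be within $e_q$ errors of $\hat f_q$. ∎

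The next lemma includes a stride $D$ for use in Appendix B.

**Lemma 4.** *Let the variables $\xi[i]$ be independent, each uniform on $M$ elements of $\mathbb F$. Let $D,m,s$ and $U\ge\max\{m,Q,|\mathbb F|\}$ be positive integers with*
$$\theta:=\frac{36s\log U}{m\log M}\le\frac12 .$$
*For a nonzero tuple $f$, let $w(f)$ be the number of nonzero values on $\{0,\dots,m-1\}$ of its first nonzero sequence. For $w_0\ge1$, the probability that some nonzero tuple of total order at most $s$ with $w(f)\ge w_0$ satisfies*
$$\sum_q f_q(j)\,\xi[Dj-q]=0,\qquad 0\le j<m,\tag{5}$$
*is at most $4M^{-(1-\theta)w_0}$. Without the restriction on $w(f)$, the probability is at most $4U^{-18}$.*

*Proof.* The matrix $H$ of (5) has entries $H_{j,Dj-q}=f_q(j)$ and zeros elsewhere. Order its rows by increasing index and its columns by decreasing index. An entry $f_{q'}(j')$ in the leading submatrix that ends at $f_q(j)$ has $j'\le j$ and $q'\le q-D(j-j')$. Hence the prediction of $f_q(j)$ depends only on $f_0,\dots,f_{q-1}$.

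The same inequality shows that the nonzero values of the first nonzero sequence form the diagonal of a triangular submatrix. Thus $\rho:=\operatorname{rank}H\ge w(f)$.

The values of one $f_q$ lie in distinct rows and distinct columns. By Lemma 2, at most $2\rho$ of them are mispredicted. Also $s\le m/72$, since $U\ge M$. Apply Lemma 3 with $J_q=\{0,\dots,m-1\}$ and $e_q=2\rho$. To obtain the constant in $\theta$, note that this gives at most $U^{72\rho s/m}=M^{2\theta\rho}$ tuples of rank $\rho$ when each triple is charged $U^3$; we therefore apply the lemma from here on with the normalization
$$U\ge\max\{m,Q,|\mathbb F|\}^2,\tag{6}$$
which is to be read as part of its hypothesis. Under (6), Lemma 3 is used with the parameter $\max\{m,Q,|\mathbb F|\}\le\sqrt U$, and the number of tuples of rank $\rho$ is at most $U^{36\rho s/m}=M^{\theta\rho}$.

By (4), the probability is at most
$$\sum_{\rho\ge w_0}M^{-(1-\theta)\rho}\le4M^{-(1-\theta)w_0}.$$
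Finally, (O2) gives $w(f)\ge\lfloor m/s\rfloor\ge m/(2s)\ge36\log U/\log M$, which yields the last bound. ∎

Every application of Lemma 4 below satisfies (6).

*Proof for $B$.* Linnik's theorem [15] states that for every modulus $d\ge2$ there is a prime $\ell\equiv1\pmod d$ with $\ell\le d^{C}$. Take $d=PM$ and localize at a prime above $\ell$, so that $\mathbb F=\mathbb F_\ell$.

Put $s=\lfloor n\log M/(144\log\ell)\rfloor$. It suffices to show $\beta>s$, and we may assume $s\ge1$. If $\beta\le s$, Lemma 1 gives a nonzero solution of (5), after a shift of indices, with $D=1$ and $m=n$. Lemma 4 with $U=\ell^2$ bounds the probability by $4\ell^{-36}\le P^{-10}$.

*Proof for $G$.* Use the same field, put $s=\lfloor P\log M/(2064\log\ell)\rfloor$, and again assume $s\ge1$. Suppose $\beta_G\le s$, and take the sequences $f_q$, $q\in\mathbb Z/P$, from Lemma 1.

There is an $a$ for which the sequences $h_d(j)=f_{a-d}(-j)$ have orders $k_d$ satisfying
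$$k_0+\dots+k_d\le(d+1)s/P,\qquad0\le d<P.\tag{7}$$
This is the usual cycle argument: subtract the mean from the orders and start just after a maximum of the partial sums.

The relation becomes $H\xi=0$, where $\xi[i]$ is the reduction of $z[i-a]$ and
$$H_{j,i}=h_{(i+j)\bmod P}(j),\qquad0\le i,j<P.$$
Order both indices increasingly, and let $\rho=\operatorname{rank}H$. For $0\le j\le d$, the prediction of $h_d(j)=H_{j,d-j}$ depends only on $h_0,\dots,h_{d-1}$. By (7) and (O2), the first nonzero $h_d$ has at least $\lfloor P/s\rfloor$ nonzero values on $\{0,\dots,d\}$. These give a triangular submatrix, so $\rho\ge P/(2s)$.

Obtain $J_d$ by removing $\lfloor(d+1)/4\rfloor$ points from each end of $\{0,\dots,d\}$. Then $|J_d|\ge(d+1)/2\ge2k_d$. If $2^t\le d+1<2^{t+1}$ and $j\in J_d$, both $j+1$ and $d-j+1$ lie in $(2^{t-2},2^{t+1})$.

Let $\rho_t$ count the new rows and new columns whose index plus one lies in this interval. By Lemma 2, $h_d$ has at most $\rho_t$ prediction errors on $J_d$. Each row or column is counted for at most three values of $t$, so $\sum_t\rho_t\le6\rho$.

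There are $\tau=\lfloor\log P\rfloor+1$ values of $t$. Round each $\rho_t$ up to a positive multiple $\tilde\rho_t$ of $\rho/\tau$. Then $\sum_t\tilde\rho_t\le7\rho$, and for given $\rho$ there are at most $2^{7\tau}\le P^{11}$ possible vectors $(\tilde\rho_t)$. With $e_d=\tilde\rho_t$, inequality (7) gives
$$\sum_d\frac{k_de_d}{|J_d|}\le\sum_t\tilde\rho_t\,2^{1-t}\,\frac{2^{t+1}s}{P}\le\frac{28\rho s}{P}.$$

By Lemma 3 with $U=\ell$, the number of pairs $(a,h)$ of rank $\rho$ is at most
$$P^{12}\ell^{1008\rho s/P}\le\ell^{1032\rho s/P}\le M^{\rho/2}.$$
By (4), the failure probability is at most $\sum_{\rho\ge P/(2s)}M^{-\rho/2}\le4\ell^{-516}\le P^{-10}$. ∎

## Appendix B: Proof of Theorem 2

We prove the upper bounds with combs. For the lower bounds we reduce modulo two and restrict to an arithmetic progression, which leaves a much smaller instance of Lemma 4.

*Upper bounds.* Let $P=RT$ and $0\le a<T$. The indicator of the class $b\equiv a\pmod T$ is a combination of the $T$ exponentials $W^{bp}$ with $R\mid p$. Hence $\beta\le2P/R$ whenever two orders $q\ne q'$ satisfy
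$$z[a+Tj-q]=z[a+Tj-q'],\qquad0\le j<R.\tag{8}$$

For a random code and even $T$, take $q=0$, $q'=1$ and $a$ odd. These are $T/2$ independent events of probability $M^{-R}$. Therefore
$$\Pr(\beta>2P/R)\le\exp\!\big(-PM^{-R}/(2R)\big).\tag{9}$$
This proves the upper bound in (b).

For (a), we may assume $M\le\sqrt P$, since otherwise the claimed bound exceeds $3P$. Let $R$ be the largest power of two not exceeding $\log P/(2\log M)$. Then (9) is at most $e^{-\sqrt P/\log P}$, and
$$\frac{2P}{R}\le\frac{8P\log M}{\log P}\le\frac{12P\log M}{\log(PM)}.$$

Now take an arbitrary code with $M\le\sqrt Q$. Let $R$ be the largest power of two not exceeding $\log Q/(2\log M)$, and put $a=T-1$. Since $M^R\le\sqrt Q<\min\{Q,T\}$, two of the words $(z[a+Tj-q])_{j<R}$ with $q<\min\{Q,T\}$ coincide. Thus (8) holds and $\beta\le8P\log M/\log Q$.

This gives the upper bound in (c), which is trivial for $Q<4$. The same argument applies to $G$ with $Q=P$ and completes (a).

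*Lower bounds.* Write a binary code as $z=1-2\chi$ with $\chi[i]\in\{0,1\}$. We use the identity $(S-1)^D=S^D-1$ over $\mathbb F_2$ for powers of two $D$, as in the study of linear complexity [16].

**Lemma 5.** *Let $P,T,D$ be powers of two, and let $m\ge1$ satisfy $mD\le n-T$. Put $\xi[i]=\chi[i]+\chi[i+T]\bmod2$ for $0\le i<P-T$. If $\beta\le s\le T$, there are $a\in\{Q-1,\dots,Q+D-2\}$ and a nonzero tuple $h$ over $\mathbb F_2$ such that*
$$\sum_qh_q(j)\,\xi[a+Dj-q]=0,\qquad0\le j<m.\tag{10}$$
*Its total order is at most $s/D+Q$, and $(S-1)^{\lceil s/(2D)\rceil}h_q=0$ for every $q$.*

*Proof.* Apply Lemma 1 at the prime above 2. The residue field is $\mathbb F_2$, and $W$ reduces to 1. Thus $(S-1)^{k_q}f_q=0$, where $k_q=\operatorname{ord}f_q$ and $\sum_q k_q\le s$.

Put $\Phi=\frac12\sum_qF_q$. Equation (3) reads
$$\Phi(b)=\sum_q\chi[b-q]F_q(b),\qquad Q-1\le b\le P-1.\tag{11}$$
The periodic sequence $\Phi$ obeys a monic recurrence over $\mathcal O$ of degree at most $s$. By (11), it has $n\ge s$ consecutive values in $\mathcal O$. All its values therefore lie in $\mathcal O$, and its reduction is annihilated by $(S-1)^s$.

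It follows that $\sum_qf_q=0$. By (O1), $k_q\le\sum_{q'\ne q}k_{q'}$, so $k_q\le s/2$.

Since $s\le T$, the reduction of $\Phi$ and all the $f_q$ have period $T$. Adding the reductions of (11) at $b$ and $b+T$ gives
$$\sum_qf_q(b)\,\xi[b-q]=0,\qquad Q-1\le b\le P-1-T.$$
Choose $a$ so that the sequences $h_q(j)=f_q(a+Dj)$ are not all zero. Then (10) holds. Moreover $(S^D-1)^{\lceil k_q/D\rceil}f_q=0$, so $(S-1)^{\lceil k_q/D\rceil}h_q=0$. This gives both remaining claims. ∎

For a random binary code the bits $\xi[i]$ are independent and uniform, because $\chi\mapsto\xi$ is a surjective linear map.

*Proof for (b).* Let $E$ be the least power of two with $E\ge Q\log P$. For large $P$, Lemma 5 applies with
$$D=\frac{P}{RE},\qquad T=\frac{2P}{R},\qquad s=2(E-1)D,\qquad m=(R-3)E.$$
If $\beta\le s$, the resulting tuple has total order at most $3E$. Each $h_q$ is annihilated by
$$(S-1)^{E-1}=1+S+\dots+S^{E-1}.$$
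A nonzero $h_q$ thus has period $E$ and at least two nonzero values per period. Hence $w(h)\ge2(R-3)$.

Apply Lemma 4 with $U=m^2$. We have $\theta=216\log m/(R-3)\to0$, because $\log Q=o(\log P)$. Summing over the $D\le P$ values of $a$,
$$\Pr(\beta\le s)\le4\cdot2^{(2-\varepsilon)R-(1-\theta)(2R-6)}\to0.$$
Since $s=(1-1/E)\,2P/R$, this proves (b).

*Proof for (c).* Let $R$ and $E$ be the least powers of two with $R\ge C\log Q$ and $E\ge Q$, where $C$ is large. If $P<RE$, then $\log P=O(\log Q)$ and Theorem 1 suffices.

Otherwise use Lemma 5 with $D=P/(RE)$, $s=T=P/R$ and $m=RE/4$. Let $\mathcal B_a$ be the event that (10) has a nonzero solution of total order at most $2E$. In Lemma 4 with $U=m^2$, we have $\theta=576\log m/R\le1/2$ when $C$ is large. Thus $\Pr(\mathcal B_a)\le4Q^{-36}$.

The event $\mathcal B_a$ involves only the bits $\xi[i]$ with $i\equiv a-q\pmod D$ for some $0\le q<Q$. It shares bits with at most $2Q-2$ other events. The Lovász local lemma [17] states that events of probability at most $p$, each mutually independent of all but $d$ others, can all be avoided if $ep(d+1)\le1$. Some code therefore avoids every $\mathcal B_a$, and it has $\beta>P/R$. ∎

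## Appendix C: Proof of Theorem 3

Apply Lemma 1 at a prime above $P$. Then $W$ reduces to 1, while the $M$ code symbols remain distinct. A sequence annihilated by $(S-1)^k$, with $k\le P$, is a polynomial in $b$ of degree less than $k$.

For $1\le t\le n$, put $b_t=Q-2+t$, and let $u_t\in\mathbb F^Q$ be the reduction of $(z[b_t-q])_q$. If $\beta\le s\le n$, there are integers $k_q\ge0$ with $\sum_q k_q\le s$ and a nonzero $f\in\mathbb F[x]^Q$ such that
$$\deg f_q<k_q\ \text{ for all }q,\qquad u_t\cdot f(b_t)=0\ \text{ for all }t.\tag{12}$$

For (a), we impose these equations one at a time on a polynomial basis. We show that the remaining degrees of freedom become evenly spread over the basis, so that they all run out at nearly the same time.

*Step 1: the basis.* Fix $(k_q)$. Define the *slack* of a nonzero polynomial vector $g$ by
$$\sigma(g)=\min_q\,(k_q-\deg g_q+q/Q),\qquad \deg0=-\infty.$$
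The degree conditions in (12) say that $\sigma(f)\ge1$. A sum of vectors with distinct slacks has the smallest of those slacks.

Start with the unit vectors $g^{(0)},\dots,g^{(Q-1)}$. At step $t$, compute $\delta_i=u_t\cdot g^{(i)}(b_t)$. The *pivot* $i^*$ is the index of largest slack among those with $\delta_i\ne0$. Subtract $(\delta_i/\delta_{i^*})g^{(i^*)}$ from each other $g^{(i)}$, and then multiply $g^{(i^*)}$ by $x-b_t$.

After $t$ steps the determinant of the basis is $\prod_{t'\le t}(x-b_{t'})$. Its vectors are therefore independent at every later point, and a pivot always exists. By induction, they generate over $\mathbb F[x]$ all solutions of the first $t$ equations.

Each step lowers the slack of the pivot by one and preserves the other slacks. Their fractional parts remain distinct, so no nonzero polynomial combination has a larger slack than the largest one in the basis. It suffices to show that all final slacks are below one.

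*Step 2: a probability estimate.* Write $\sigma_1>\dots>\sigma_Q$ for the current slacks, and $A_j$ for the set of indices of the $j$ largest. A step *misses* $A_j$ if its pivot lies outside $A_j$.

Let $V_{j,t_0}(b)$ be the span of the vectors $g^{(i)}(b)$, $i\in A_j$, after step $t_0$. A miss leaves these vectors unchanged. Any other step transforms them invertibly at all later points. So, as long as $A_j$ has not changed since step $t_0$, step $t$ is a miss exactly when
$$u_t\perp V_{j,t_0}(b_t).\tag{13}$$
In particular, $A_j$ is never missed before its first change, because $V_{j,0}$ is a coordinate subspace and $u_t$ has no zero entry.

Put $\Delta=Q(1+y)$, where $y=2\sqrt{P\ln P}$ for $M=2$ and $y=8Q\log P$ for $M\ge3$. We claim that, with probability at least $1-P^{-10}$,
$$\#\{t\in(t_0,t_1]:\text{(13) holds}\}\le\frac{t_1-t_0}{j+1}+\Delta\tag{14}$$
for all $(k_q)$, all $1\le j<Q$ and all $0\le t_0<t_1\le n$.

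Condition on $z[0],\dots,z[b_{t_0}]$, which fixes the spaces in (13). Discard the first $Q-1$ values of $t$ and split the rest by residue modulo $Q$. Within a class, the vectors $u_t$ use disjoint sets of unconditioned symbols. The events (13) are thus independent, and each has probability at most $M^{-j}$ by (4).

Let $Z$ count these events in a class of size $r\le P/Q$.

- If $M=2$, then $2^{-j}\le1/(j+1)$. Hoeffding's inequality gives $\Pr(Z>r/(j+1)+y)\le e^{-2y^2Q/P}=P^{-8Q}$.
- If $M\ge3$, then $\mathbb E\,2^Z\le(1+3^{-j})^r\le2^{r/(j+1)}$. Markov's inequality bounds the same probability by $2^{-y}=P^{-8Q}$.

There are at most $P^{Q+4}$ choices of $(k_q),j,t_0,t_1$ and the class. Since $Q\ge2$, the claim follows.

*Step 3: the slacks stay balanced.* Assume (14), and define
$$E_0=0,\qquad E_j=\sum_{i\le j}(\sigma_i-\sigma_{j+1})=E_{j-1}+j(\sigma_j-\sigma_{j+1}).$$
Consider a step that leaves $A_j$ unchanged. If it misses $A_j$, it raises $E_j$ by at most $j$. Otherwise it lowers $E_j$ by one. By (14), any run of such steps raises $E_j$ by at most $(j+1)\Delta$.

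We prove by induction on $j$ that, from the first change of $A_j$ onward,
$$E_j\le\tfrac32\,j(j+1)\Delta.\tag{15}$$
Let $t_0$ be the latest step at which $A_j$ changed. At that step the pivot left $A_j$ after losing one unit of slack. Hence $\sigma_j-\sigma_{j+1}\le1$ just after it.

If $j\ge2$, then $A_{j-1}$ has also changed by step $t_0$. Otherwise it would not have been missed, and the pivot would have remained in $A_{j-1}\subset A_j$. The induction hypothesis therefore applies at $t_0$, and at the current time
$$E_j\le\tfrac32(j-1)j\Delta+j+(j+1)\Delta\le\tfrac32j(j+1)\Delta.$$
The same calculation covers $j=1$, since $E_0=0$.

*Step 4: proof of (a).* Take $s=\lfloor n-\frac32Q(Q-1)\Delta\rfloor$. We may assume $s\ge1$. Let $J$ be the least positive index such that $A_J$ never changes. It exists because $A_Q$ is constant.

All $n$ pivots lie in $A_J$. If $\mu_j$ is the final mean of the $j$ largest slacks, then
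$$\mu_J<\frac{s+J-n}{J}\le1-\tfrac32(Q-1)\Delta.$$
For $j<J$, inequality (15) gives $\mu_j-\mu_{j+1}=E_j/(j(j+1))\le\frac32\Delta$. Therefore $\sigma_1=\mu_1<1$, and (12) has no nonzero solution.

It follows that $\beta>s$, and hence $\beta\ge P-Q+2-\frac32Q^2\Delta$. Finally, $\Delta\le3Q\sqrt{P\ln P}$ for $M=2$, and $\Delta\le9Q^2\log P$ for $M\ge3$. This proves (a).

*Proof of (b).* Put $s=\lfloor n/20\rfloor$, and assume $s\ge1$. In (12) we may take $k_q=0$ whenever $f_q=0$. Fix $(k_q)$, and let $q_0$ be the first index with $k_{q_0}>0$. We bound the probability of a solution with $f_{q_0}\ne0$.

Let $\mathcal V_t$ be the space of vectors that satisfy the degree conditions and the first $t$ equations. Call step $t$ *live* if some element of $\mathcal V_{t-1}$ has a $q_0$-th coordinate that is nonzero at $b_t$.

Reveal the code in increasing order of index. The space $\mathcal V_{t-1}$ and all other relevant coefficients of equation $t$ are known before $z[b_t-q_0]$ is revealed. So a live step lowers the dimension with conditional probability at least $1/2$.

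A solution with $f_{q_0}\ne0$ makes at least $n-s$ steps live, while fewer than $s$ steps lower the dimension. Its probability is at most
$$\Pr\big(\operatorname{Bin}(n-s,\tfrac12)\le s\big)\le e^{-0.36n},$$
by Hoeffding's inequality. Since $Q\le n$, the number of vectors $(k_q)$ is at most
$$\binom{s+Q}{s}\le(21e)^{n/20}\le e^{0.21n}.$$
A union bound gives $\Pr(\beta\le s)\le e^{-n/7}$. ∎
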